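# A Sharp Threshold for Cuts to Form a Face of a Lasserre Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F_t(n)$ be the set of moment matrices that underlies the level-$t$ Lasserre relaxation of max-cut on $n$ nodes. Laurent asked whether any $2^{t+1}$ cut matrices form a face of $\mathcal F_t(n)$. They do, and in the worst case this is tight up to a factor 2. Our main result shows that typical cuts behave very differently. For fixed $t\ge1$ and $n\to\infty$ there is a sharp threshold at
$$\kappa_t(n)=\sqrt{1-2\Big/\tbinom{2t+2}{t+1}}\;\binom n{t+1}.$$
Almost every set of $(1-\varepsilon)\kappa_t(n)$ cut matrices forms a face, and no set of $(1+\varepsilon)\kappa_t(n)$ does. For $t=1$ the threshold is $n^2/\sqrt6$. We also show that, for fixed $s\ge1$ and $t\ge t(s,\varepsilon)$, almost every set of $(1-\varepsilon)\binom n{s+1}$ cuts has the following property: a matrix of $\mathcal F_t(n)$ is a convex combination of these cuts as soon as its level-$s$ submatrix has its range in their span. For generic real points, the results give the asymptotic limit of the FOOBI algorithm for tensor decomposition. They also give a method that decomposes symmetric tensors of fixed order $2d\ge4$ and rank $(1-\varepsilon)\binom nd$ by linear algebra of polynomial size.

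**MSC 2020.** 90C22, 90C27, 52B12, 60B20, 15A69.

**Key words.** Max-cut, moment matrix, neighborliness, random tensor, tensor decomposition.

## 1 Introduction

### 1.1 Preamble

Applied to max-cut, the construction of Lasserre [17] produces convex sets of matrices $\mathcal F_0(n),\dots,\mathcal F_{n-2}(n)$. The first is the set of correlation matrices and the last is a simplex with one vertex for each cut. Laurent [18] began the study of the geometry in between. She asked whether any $2^{t+1}$ cut matrices form a face of $\mathcal F_t(n)$ [18, Problem 22], and proved it for $t=0,1,n-2$. She also showed that a condition on a small principal submatrix can force a matrix of $\mathcal F_t(n)$ to be a convex combination of cut matrices [18, Theorem 20].

Both questions concern the recovery of cuts from a moment matrix. If $k$ cut matrices form a face, they can be recovered from any positive combination of them.

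The case $t=0$ is well understood. Laurent and Poljak [19] showed that polyhedral faces have dimension at most about $\sqrt{2n}$. Tropp [22] proved that $c\sqrt n$ random cuts form a face, and Luh [20] reached the exact bound.

For $t\ge1$, flatness arguments in the style of Curto and Fialkow [6] handle $O(n^t)$ points. Results of order $n^{t+1}$ are known for generic real points. Kang and Yang [15] study the simplicial faces that such points span. The underlying linear condition is the one on which the FOOBI algorithm of De Lathauwer, Castaing and Cardoso [8] relies. Johnston, Lovitz and Vijayaraghavan [14] verify it for generic points, up to a constant fraction of the bound given by counting dimensions. For the nonsymmetric analogue, Dastidar, Weicht and Wein [7] narrow the gap and give numerical evidence that the counting bound is the truth.

To our knowledge, the counting bound was not known to be asymptotically attained at any level $t\ge1$, even for generic real points. We prove that it is attained at every fixed level, by random sign vectors.

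### 1.2 Moment matrices and cuts

Let $\mathcal U_d$ be the family of subsets of $[n]=\{1,\dots,n\}$ whose size is at most $d$ and congruent to $d$ modulo 2. Then $\mathcal F_t(n)$ consists of the positive semidefinite matrices
$$Y=(y_{I\Delta J})_{I,J\in\mathcal U_{t+1}}\qquad\text{with } y_\emptyset=1 .$$
For $s\le t$ put $Y^{(s)}=(y_{I\Delta J})_{I,J\in\mathcal U_{s+1}}$. Up to reindexing, this is a principal submatrix of $Y$.

For $x\in\{\pm1\}^n$ let $x^I=\prod_{i\in I}x_i$ and $\zeta_d(x)=(x^I)_{I\in\mathcal U_d}$. The *cut matrix* of $x$ in $\mathcal F_t(n)$ is $\zeta_{t+1}(x)\zeta_{t+1}(x)^T$. Cut matrices *form a face* if their convex hull is a face of $\mathcal F_t(n)$. *Random cuts* are given by independent uniform vectors $x_1,\dots,x_k\in\{\pm1\}^n$.

### 1.3 Contents of the paper

Section 2 treats the worst case and the counting bound. It then states the main results and reduces them to one statement about tensors, Theorem 6, which says that a certain linear system has only its obvious solutions.

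The proof of Theorem 6 has two parts. Section 3 shows that the solution space has negligible relative dimension. The argument is a trace computation indexed by partially commuting words. Section 4 shows that $o(n)$ additional random nodes remove all the unwanted solutions. Thus we never need to estimate a smallest singular value. Section 5 gives the consequences for real points and lists open questions.

**Notation.** We write $E=\mathbb R^n$. The parameters $s,t,d,q$ are fixed, and implied constants may depend on them. *With high probability* means with probability tending to 1 as $n\to\infty$. We use the following standard fact.

**Lemma 1.** *For every subspace $W$, the matrices of $\mathcal F_t(n)$ with range in $W$ form a face. The smallest face containing $Y$ is the one given by $W=\operatorname{range}Y$.*

## 2 Faces Spanned by Cut Matrices

### 2.1 Arbitrary cuts

**Proposition 2.** *Let $d=t+1$. If $k$ distinct cut matrices form a face of $\mathcal F_t(n)$, then their vectors $\zeta_a=\zeta_d(x_a)$ are linearly independent and*
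$$\binom k2\le\binom{|\mathcal U_d|+1}2-|\mathcal U_{2d}|. \tag{1}$$

*Proof.* We may assume $k\ge2$. The face is a polytope $\Phi$ with vertices $\zeta_a\zeta_a^T$. Fix $a$, take a facet $\Phi'$ missing $\zeta_a\zeta_a^T$, and let $W'$ be spanned by the vectors of the vertices of $\Phi'$. By Lemma 1, $\zeta_a\notin W'$. Choose $u\perp W'$ with $u^T\zeta_a\ne0$.

If $\Phi'$ missed a second vertex $\zeta_b\zeta_b^T$, some matrix $\zeta_a\zeta_a^T-\lambda\zeta_b\zeta_b^T$ would lie in the linear span of $\Phi'$. Applying it to $u$ would make $\zeta_a$ and $\zeta_b$ parallel, which is impossible. So $W'$ contains every $\zeta_b$ with $b\ne a$. This proves independence.

The matrices $(y_{I\Delta J})$ form a linear space of dimension $|\mathcal U_{2d}|$. The symmetric matrices with range in $W=\operatorname{span}(\zeta_a)$ form one of dimension $\binom{k+1}2$. The barycenter of $\Phi$ is positive definite on $W$, so the intersection of these spaces is the linear span of $\Phi$. It has dimension $k$, which gives (1). $\square$

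The question in [18] has a short answer.

**Proposition 3.** *Any $2^{t+1}$ cut matrices form a face of $\mathcal F_t(n)$. If $n\ge t+3$, some $2^{t+2}$ cut matrices do not.*

*Proof.* Normalize the last coordinate of each $x_a$ to be 1. Then $\zeta_{t+1}$ lists the squarefree monomials of degree at most $t+1$ in the other coordinates.

A nonzero function on the cube that is orthogonal to all polynomials of degree at most $t$ has at least $2^{t+1}$ points in its support. (Split the support by a coordinate and use induction on $t$.) Hence polynomials of degree at most $t$ interpolate any values on fewer than $2^{t+1}$ points.

Let $Y=\sum S_{ab}\zeta_a\zeta_b^T\in\mathcal F_t(n)$, and let $a\ne b$. Choose a coordinate $i$ on which they differ, say with $x_{a,i}=1=-x_{b,i}$. Each half-cube contains fewer than $2^{t+1}$ of our points. So there is a multiple $f$ of $1+x_i$, of degree at most $t+1$, that equals 1 at $x_a$ and 0 at the other points. There is a similar multiple $g$ of $1-x_i$ for $x_b$. Since $fg=0$ on the cube, $S_{ab}=f^TYg=0$. Also $S_{aa}=f^TYf\ge0$. Lemma 1 gives the first claim.

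For the second, let $t+2$ coordinates vary and set the others to 1. The resulting vectors $\zeta_{t+1}(x)$ are dependent, so Proposition 2 applies. $\square$

### 2.2 Random cuts

**Theorem 4.** *Fix $t\ge1$ and $\varepsilon>0$, and let $\kappa_t(n)=\sqrt{1-2/\binom{2t+2}{t+1}}\,\binom n{t+1}$.*

(i) *If $k\le(1-\varepsilon)\kappa_t(n)$, then with high probability $k$ random cut matrices form a face of $\mathcal F_t(n)$, and this face is a simplex.*

(ii) *For large $n$, no set of more than $(1+\varepsilon)\kappa_t(n)$ cut matrices forms a face of $\mathcal F_t(n)$.*

Part (i) is the first case of a more general result. For $d,q\ge2$ and $D=qd$, let $\beta_{d,q}$ be the smallest positive root of
$$\mu(z)=\sum_{j=0}^q\frac{D!}{(D-jd)!\,d!^{\,j}\,j!}\,(-z)^j. \tag{2}$$
We will see in Section 3.1 that this root exists and that
$$\beta_{d,q}\le\tbinom{qd-1}{d-1}^{-1}. \tag{3}$$

**Theorem 5.** *Fix $1\le s\le t$. Let $d=s+1$ and $q=\lfloor(2t+2)/d\rfloor$, and fix $\alpha<1-\beta_{d,q}$. If $k\le\alpha\binom nd$, then with high probability $k$ random cuts have the following property. Every $Y\in\mathcal F_t(n)$ with*
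$$\operatorname{range}Y^{(s)}\subseteq\operatorname{span}\big(\zeta_d(x_1),\dots,\zeta_d(x_k)\big)$$
*is a convex combination of the cut matrices of $x_1,\dots,x_k$.*

By (3), $\alpha$ can be taken arbitrarily close to 1 when $t$ is large. This is the natural limit, because $Y^{(s)}$ has order $(1+o(1))\binom nd$. For $s=1$ we have $\beta_{2,t+1}=\xi^{-2}$, where $\xi$ is the largest zero of the Hermite polynomial $He_{2t+2}$. The values of $1-\beta_{2,t+1}$ for $t=1,2,3$ are $0.816\ldots$, $0.909\ldots$ and $0.941\ldots$.

For $x_1,\dots,x_k\in E$ let $W=\operatorname{span}(x_a^{\otimes d})$. Call the family *independent* if $\dim W=k$. Call it *$(d,q)$-rigid* if, in addition, every symmetric tensor in $W^{\otimes q}\subseteq E^{\otimes qd}$ is a linear combination of the $x_a^{\otimes qd}$. A subfamily of a rigid family is rigid.

**Theorem 6.** *Fix $d,q\ge2$ and $\alpha<1-\beta_{d,q}$. If $k\le\alpha\binom nd$, then $k$ random vectors in $\{\pm1\}^n$ are $(d,q)$-rigid with high probability.*

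The proof occupies Sections 3 and 4. We first derive the other two theorems from it.

**Lemma 7.** *If the family is $(d,q)$-rigid and $j\ge qd$, then the symmetric tensors in $W\otimes E^{\otimes(j-d)}$ are spanned by the $x_a^{\otimes j}$.*

*Proof.* For $j=qd$, symmetry places such a tensor in $W^{\otimes q}$. For larger $j$, induction writes it as $\sum_ax_a^{\otimes(j-1)}\otimes w_a$. Contract the first $d$ factors with a functional that is 1 on $x_a^{\otimes d}$ and 0 on the other $x_b^{\otimes d}$. This shows that $x_a^{\otimes(j-1-d)}\otimes w_a$ is symmetric. Hence $w_a$ is a multiple of $x_a$. $\square$

*Proof of Theorem 5.* Assume that the family is $(d,q)$-rigid. Let $\Lambda$ be the linear functional on even polynomials of degree at most $2t+2$ that reduces modulo $x_i^2=1$ and sends $x^I$ to $y_I$.

Let $f$ be a form of degree $d$ vanishing at all $x_a$. The hypothesis gives $\Lambda(f^2)=0$. So $\Lambda((fm)^2)=0$ for each monomial $m$ of degree $t+1-d$. As $Y\succeq0$, we get $\Lambda(fmm')=0$ for each monomial $m'$ of degree $t+1$. Therefore the symmetric tensor with entries $\Lambda(x_{i_1}\cdots x_{i_{2t+2}})$ lies in $W\otimes E^{\otimes(2t+2-d)}$.

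By Lemma 7, $Y$ is a linear combination of the cut matrices, with coefficients $\lambda_a$ summing to 1. Let $f_a$ be a form of degree $d$ that equals 1 at $x_a$ and 0 at the other points. Then $\lambda_a=\Lambda((f_am)^2)\ge0$. $\square$

*Proof of Theorem 4.* Let $d=t+1$. For $q=2$ we have $\mu(z)=1-\binom{2d}d(z-z^2/2)$, so $(1-\beta_{d,2})^2=1-2/\binom{2d}d$. Part (i) follows from Theorem 5 with $s=t$, Lemma 1 and Proposition 2. Part (ii) follows from (1), since $|\mathcal U_d|\sim\binom nd$ and $|\mathcal U_{2d}|\sim\binom nd^2/\binom{2d}d$. $\square$

## 3 An Approximate Version of Rigidity

In this section $D=qd$, the vectors $x_a\in\{\pm1\}^n$ are random, $N=\binom nd$, and $k/N\to\alpha\in(0,1)$. We put $\beta=1-\alpha$. Let $\mathcal L$ be the space of symmetric tensors in $W^{\otimes q}$.

**Proposition 8.** *If $\beta>\beta_{d,q}$, then $\mathbb E\dim\mathcal L=o(n^D)$.*

We will construct an operator of small Frobenius norm that acts on almost all of $\mathcal L$ as a large scalar.

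The construction has relatives elsewhere. Polynomials like (2) govern the common kernel of independent generic projectors in the quantum Lovász local lemma [13, 21]. They also govern weighted $L^2$-cohomology of Coxeter groups [10], where sums over reduced words play a similar role. Partial commutation of random matrices acting on tensor factors is studied in [5]. In our setting one structured projector acts on every $d$-set of factors, so a direct computation is needed.

### 3.1 Words

A *letter* is a $d$-subset of $[D]$. Two words are *equivalent* if one arises from the other by repeatedly swapping adjacent disjoint letters. The class of a word is determined by knowing, for each $p\in[D]$, its subword of letters that contain $p$.

The coefficient of $(-z)^j$ in (2) counts the sets of $j$ pairwise disjoint letters. By the theorem of Cartier and Foata [4], the generating function of equivalence classes by length is therefore $1/\mu(z)$. By Pringsheim's theorem, its radius of convergence is the smallest positive root of $\mu$. Distinct words in the letters containing 1 are inequivalent, which gives (3).

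A word is *reduced* if any two occurrences of the same letter are separated by a different letter that meets it. Let $\mathcal W_\ell$ contain one word from each class of reduced words of length $\ell$. The words
$$u=A_1^{j_1}\cdots A_\ell^{j_\ell},\qquad \ell\ge0,\quad A_1\cdots A_\ell\in\mathcal W_\ell,\quad j_1,\dots,j_\ell\ge1, \tag{4}$$
represent each equivalence class exactly once. To see this, collect the occurrences of each letter into runs that are not interrupted by another letter meeting it. Hence
$$\sum_{\ell\ge0}|\mathcal W_\ell|\Big(\frac z{1-z}\Big)^\ell=\frac1{\mu(z)}.$$
If the numbers $|\mathcal W_\ell|(\beta/\alpha)^\ell$ are bounded, this series converges for $0\le z<\beta$. Thus
$$\beta>\beta_{d,q}\quad\Longrightarrow\quad\sup_\ell|\mathcal W_\ell|(\beta/\alpha)^\ell=\infty. \tag{5}$$

### 3.2 A trace computation

Let $V\subseteq E^{\otimes d}$ consist of the symmetric tensors that vanish on every tuple with a repeated entry. It has dimension $N$. Let $\Pi$ be the orthogonal projection onto $V$, and extend operators on $V$ by zero. Put
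$$v_a=\frac{\Pi x_a^{\otimes d}}{\sqrt{d!\,N}},\qquad M=\sum_av_av_a^T,\qquad B_a=v_av_a^T-\frac\Pi N.$$
The $v_a$ are unit vectors. If two tuples list different $d$-sets $I$ and $J$, the corresponding entry of $B_a$ is $x_a^{I\Delta J}/(d!N)$. All other entries are zero.

Let $M_0=\Pi$ and $M_j=\sum B_{a_1}\cdots B_{a_j}$, the sum being over sequences with $a_i\ne a_{i+1}$ for all $i$. From $B_a^2=(1-\frac2N)B_a+\frac{N-1}{N^2}\Pi$ we obtain
$$M_1=M-\tfrac kN\Pi,\qquad M_1M_j=M_{j+1}+(1-\tfrac2N)M_j+\gamma_jM_{j-1}\quad(j\ge1),$$
where $\gamma_1=k\frac{N-1}{N^2}$ and $\gamma_j=(k-1)\frac{N-1}{N^2}$ for $j\ge2$. So on $V$ the matrix $M_j$ is a polynomial in $M$. Its coefficients converge to those of $p_j$, where
$$p_0=1,\qquad p_1=x-\alpha,\qquad p_{j+1}=(x-1-\alpha)p_j-\alpha p_{j-1}.$$
These are the orthogonal polynomials of the Marchenko–Pastur law $\nu$ with parameter $\alpha$, and $\int p_j^2\,d\nu=\alpha^j$ (see [16]). This law has an atom of mass $\beta$ at 0. The rest of its mass lies on $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$.

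For an operator $H$ on $V$ and a letter $A$, let $H_A$ act on $E^{\otimes D}$ as $H$ on the factors in $A$ and as the identity on the others. For $u$ as in (4), put $M_u=(M_{j_\ell})_{A_\ell}\cdots(M_{j_1})_{A_1}$. Write $\tau(\cdot)=n^{-D}\,\mathbb E\operatorname{tr}(\cdot)$.

**Lemma 9.** *For words $u,u'$ of the form (4), $\tau(M_{u'}^TM_u)$ converges to $\alpha^{|u|}p(u,u')$. Here $p$ is nonnegative and symmetric, vanishes unless $|u|=|u'|$, and satisfies $\sum_{u'}p(u,u')\le1$.*

*Proof.* Expand the trace as a sum over closed walks in $[n]^D$ with $L=|u|+|u'|$ steps. The walk follows the letters of $u$ and then those of $u'$ in reverse order. Step $i$ carries a label $a_i\in[k]$. In the positions given by its letter, it replaces a $d$-set $R_i$ of symbols from $[n]$ by a different $d$-set $G_i$.

Steps with a common label form a *block*. A walk has expected weight $(d!N)^{-L}$ if, in each block, the sets $R_i\Delta G_i$ have empty symmetric difference. Otherwise it has expected weight zero. We consider only walks of the first kind. In these, every block has at least two steps.

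The last step of a block cannot introduce a symbol that has not been seen before. So a walk with $g$ blocks uses at most $D+d(L-g)$ symbols. Call it *full* if equality holds. This means that the initial symbols are distinct and that every step which is not last in its block introduces $d$ new symbols. Walks with $g$ blocks and $\sigma$ symbols contribute $O(n^{\sigma+dg-dL-D})$ to $\tau$. Hence only full walks matter in the limit.

*Blocks of a full walk.* We claim that each block $i_1<\dots<i_m$ satisfies
$$R_{i_{j+1}}=G_{i_j}\quad(j<m),\qquad G_{i_m}=R_{i_1}. \tag{6}$$
This concerns only the sets $R_i,G_i$, so we may forget the positions.

Consider the block that ends first. Before its last step, all added symbols are new. So $R_{i_1},\dots,R_{i_m}$ are pairwise disjoint, and so are $G_{i_1},\dots,G_{i_{m-1}}$. The symmetric difference of these two unions is $G_{i_m}$, which has size $d$. Hence the second union is contained in the first. A new symbol can be removed only after it has been added. This gives $G_{i_{m-1}}=R_{i_m}$, then $G_{i_{m-2}}=R_{i_{m-1}}$, and so on. Thus (6) holds for this block.

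No other step between $i_1$ and $i_m$ involves these symbols. Deleting the block therefore leaves a shorter full walk, and the claim follows by induction.

*Pairing of the steps.* Suppose that some step of $u$ is not the first of its block. Let $i'$ be the earliest such step and let $i$ be its predecessor in the block. Then $R_{i'}=G_i$, and all steps before $i'$ add only new symbols. So the symbols of $G_i$ stay in place from $i$ to $i'$. The two steps thus have the same letter, and no letter between them meets it. Since $A_1\cdots A_\ell$ is reduced, they are consecutive steps within one factor $M_j$. But such steps have different labels, a contradiction.

The reversed walk is also full, so the same argument applies to $u'$. Every block therefore consists of one step of $u$ and one of $u'$, and $|u|=|u'|=:m$. By (6), the second half of the walk, read backwards from the initial tuple, makes the same replacements $R_i\to G_i$ as the first half.

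*Counting.* There are $(1+o(1))n^{D+dm}k^m$ choices for the labeled first half. By symmetry, each has the same number $c(u,u')$ of completions to a full walk. Thus $\tau(M_{u'}^TM_u)\to(\alpha/d!)^mc(u,u')$. It remains to show that $\sum_{u'}c(u,u')\le d!^{\,m}$.

Fix the first half. A completion, read backwards, gives a bijection $R_i\to G_i$ for each of the $m$ replacements, recording which symbol takes over the position of which. There are $d!^{\,m}$ systems of bijections. A system determines the position of every symbol, hence the letter of every replacement. It also determines the order in which each position is used. So it determines the class of $u'$, and therefore $u'$ itself. Finally, the $j$-th occurrence of a letter in $u'$ must be the $j$-th replacement with that letter. So the system determines the completion. $\square$

Taking $u=A^j$ and $u'$ empty gives $N^{-1}\mathbb E\operatorname{tr}M_j\to0$ for $j\ge1$. Hence the expected spectral distribution $\nu_n$ of $M$ on $V$ converges to $\nu$ in moments, and therefore weakly. This special case is known [3].

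### 3.3 Proof of Proposition 8

Let $P$ be the orthogonal projection onto the span of the $v_a$, and put
$$C=\frac{P-\alpha\Pi}{\sqrt{\alpha\beta}},\qquad \Theta=\sum_{A_1\cdots A_\ell\in\mathcal W_\ell}C_{A_\ell}\cdots C_{A_1},$$
where $\ell\ge1$ is fixed. We first show that
$$\limsup_{n\to\infty}\tau(\Theta^T\Theta)\le|\mathcal W_\ell|. \tag{7}$$

On $V$ we have $C=\phi(M)$, where $\phi(0)=-\sqrt{\alpha/\beta}$ and $\phi(x)=\sqrt{\beta/\alpha}$ for $x>0$. The function $\phi$ is continuous on the support of $\nu$, with $\int\phi\,d\nu=0$ and $\int\phi^2d\nu=1$. Given $\eta\in(0,1)$, choose a polynomial $f=\sum_{j\ge1}c_jp_j$ within $\eta$ of $\phi$ on this support. Put $\tilde C=\sum c_jM_j$, and define $\tilde\Theta$ from $\tilde C$ as above.

Then $\tilde\Theta=\sum_uc_uM_u$, where $c_u=c_{j_1}\cdots c_{j_\ell}$ in the notation of (4). Lemma 9 and the inequality $2|c_uc_{u'}|\le c_u^2+c_{u'}^2$ give
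$$\limsup\tau(\tilde\Theta^T\tilde\Theta)\le\sum_uc_u^2\alpha^{|u|}=|\mathcal W_\ell|\Big(\int f^2d\nu\Big)^\ell\le|\mathcal W_\ell|(1+\eta)^{2\ell}.$$

Since $\operatorname{rank}M\le k$, the measure $\nu_n-(1-k/N)\delta_0$ is nonnegative. It converges weakly to $\nu-\beta\delta_0$, which gives no mass to the discontinuity of $\phi$. All moments converge as well. Hence
$$\limsup N^{-1}\mathbb E\operatorname{tr}(\tilde C-C)^{2\ell}\le\eta^{2\ell}.$$
Now replace $\tilde C$ by $C$ one factor at a time, and apply Hölder's inequality for the norms $\tau(|\cdot|^p)^{1/p}$. This gives $\limsup\tau(|\Theta-\tilde\Theta|^2)^{1/2}=O_{\ell,\alpha}(\eta)$. Letting $\eta\to0$ proves (7).

Let $\mathcal L_0$ consist of the tensors in $\mathcal L$ that vanish on all tuples with a repeated entry. Its codimension in $\mathcal L$ is $O(n^{D-1})$. For a tensor in $\mathcal L_0$, every slice along the factors in a letter $A$ lies in $W\cap V\subseteq\operatorname{range}P$. So $C_A$ acts on $\mathcal L_0$ as the scalar $\sqrt{\beta/\alpha}$, and $\Theta$ acts as $|\mathcal W_\ell|(\beta/\alpha)^{\ell/2}$. Therefore
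$$\dim\mathcal L_0\cdot|\mathcal W_\ell|^2(\beta/\alpha)^\ell\le\operatorname{tr}(\Theta^T\Theta).$$
By (7), $\limsup n^{-D}\,\mathbb E\dim\mathcal L\le\big(|\mathcal W_\ell|(\beta/\alpha)^\ell\big)^{-1}$ for every $\ell$. Now (5) completes the proof. $\square$

## 4 From Approximate to Exact Rigidity

We now keep $k$ fixed and add coordinates. Let $X$ be the real matrix with columns $x_1,\dots,x_k$. Its rows are vectors in $\mathbb R^k$, which we multiply entrywise. The family is independent exactly when the products of $d$ rows span $\mathbb R^k$. We then call $X$ independent.

Let $\mathcal K_q(X)$ be the space of symmetric $q$-linear forms $S$ on $\mathbb R^k$ for which
$$S(z_1\cdots z_d,\ \dots,\ z_{D-d+1}\cdots z_D) \tag{8}$$
is a symmetric function of $z_1,\dots,z_D$ in the row space of $X$. It contains the diagonal forms, and it can only shrink when the row space grows.

Evaluated on rows, (8) gives the entries of the tensor $\sum S_{a_1\dots a_q}\,x_{a_1}^{\otimes d}\otimes\dots\otimes x_{a_q}^{\otimes d}$. So for independent $X$ we have $\mathcal K_q(X)\cong\mathcal L$, and rigidity means that the *excess*
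$$r(X)=\dim\mathcal K_q(X)-k$$
is zero. For independent $X$, moreover, each matrix obtained from $S\in\mathcal K_q(X)$ by fixing $q-2$ indices lies in $\mathcal K_2(X)$.

We will first construct new rows that lower the excess, and then show that random sign rows do nearly as well. The second step uses two facts.

(a) If $\xi_1,\dots,\xi_b$ are random sign rows, then $\sum2^i\xi_i$ lies in their span. Its entries are independent and uniform on a set of size $2^b$.

(b) Let a nonzero polynomial of degree at most $\delta$ be evaluated at a point whose coordinates are independent and uniform on a set of size $\sigma$. Its expected order of vanishing there is at most $\delta/\sigma$ [9]. In particular, it vanishes with probability at most $\delta/\sigma$.

### 4.1 Preliminary results

**Lemma 10.** *Let $X$ be independent. Each of the following can be achieved for all $S\in\mathcal K_2$ by appending $dm$ suitable real rows to $X$.*

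(i) *Given $\lambda\in\mathbb R^k$ and at most $m^d$ disjoint subsets of $[k]$, called buckets: $\sum_{a\in B,\,b\in B'}\lambda_a\lambda_bS_{ab}=0$ for all distinct buckets $B,B'$.*

(ii) *Given $T\subseteq[k]$ with $|T|\le m^d$: $S_{ab}=0$ whenever $a\in T$ and $b\ne a$.*

*Proof.* (i) Index the buckets by tuples in $[m]^d$. For $i\in[d]$ and $j\in[m]$, let $z_{i,j}$ be the indicator vector of the union of the buckets whose $i$-th index is $j$. Multiply the rows $z_{1,j}$ entrywise by $\lambda$.

The bucket $B$ with index $(j_1,\dots,j_d)$ then satisfies $\prod_iz_{i,j_i}=\lambda\mathbf 1_B$. Also $z_{i,j}z_{i,j'}=0$ for $j\ne j'$. So among the $2d$ rows that occur in $S(\lambda\mathbf 1_B,\lambda\mathbf 1_{B'})$, two have product zero. As $d\ge2$, symmetry lets us move both into the same argument. The value is therefore zero.

(ii) Apply (i) with $\lambda=\mathbf 1$ and the elements of $T$ as singleton buckets. Subtract from $S$ its diagonal, so that $S$ vanishes on $T\times T$. For $a\in T$, write the unit vector $e_a$ as $fy$, where $y$ is a new row and $f$ is a product of $d-1$ new rows. Let $z$ be an old row and $g$ a product of $d-1$ old rows. Then
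$$S(e_a,gz)=S(fz,gy)=0,$$
because $fz$ and $gy$ are supported on $T$. The vectors $gz$ span $\mathbb R^k$, so row $a$ of $S$ is zero. $\square$

Let $S^\circ\in\mathbb R^{\binom{[k]}q}$ list the entries of $S$ with $q$ distinct indices. Call $X$ *clean* if it is independent and every $S\in\mathcal K_q(X)$ with $S^\circ=0$ is diagonal. Appending rows preserves this property. For $q=2$ it is the same as independence.

**Lemma 11.** *If $X$ is independent, then appending $O(\log k)$ random sign rows makes it clean with probability $1-O(1/k)$.*

*Proof.* Append a matrix $Z$ of $dq$ variable rows. For $|T|\le q$, consider the symmetric matrices that have zero diagonal and vanish outside the rows and columns in $T$. They form a space of dimension at most $qk$. Membership in $\mathcal K_2$ is a linear system on this space, with coefficients of degree at most $2d$ in $Z$. By Lemma 10(ii), the system has only the zero solution for some $Z$. So one of its maximal minors is a nonzero polynomial of degree at most $2dqk$.

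Use (a) and (b) with $2^b\ge k^{q+2}$. With probability $1-O(1/k)$, all these systems have only the zero solution.

Assume this, and suppose that $S\in\mathcal K_q$ is not diagonal although $S^\circ=0$. Take a nonzero entry with the largest number $j$ of distinct indices, so $2\le j<q$. Order its indices as $(a,b,c_3,\dots,c_q)$ with $a\ne b$ and $a\in T:=\{c_3,\dots,c_q\}$. Then $|T|\ge j-1$. By the choice of $j$, the off-diagonal part of the matrix $S_{\cdot\,\cdot\,c_3\dots c_q}$ vanishes outside the rows and columns in $T$. It belongs to $\mathcal K_2$, so it is zero. This contradicts the choice of the entry. $\square$

### 4.2 Lowering the excess

**Lemma 12.** *Let $X$ be clean, with excess $r\ge1$. One can append $O(k^{1/(2d)}r^{1/(2D)})$ real rows so that the excess becomes at most $3r/4$.*

*Proof.* The space $\mathcal K^\circ=\{S^\circ:S\in\mathcal K_q(X)\}$ has dimension $r$. We first degenerate it to a coordinate subspace.

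Let $\lambda_a=\theta^{2^a}$ with $\theta>0$. Let $\lambda$ act on $\mathbb R^{\binom{[k]}q}$ by multiplying coordinate $e$ by $\prod_{a\in e}\lambda_a$. These factors are distinct powers of $\theta$. Using a basis in echelon form, we see that $\lambda\mathcal K^\circ$ converges as $\theta\to0$ to a coordinate subspace $\mathbb R^F$. Here $F$ is a $q$-uniform hypergraph on $[k]$ with $r$ edges.

Write $\deg U$ for the number of edges of $F$ containing $U$. Put $\Delta=4q^4r^{1/q}$. Let $m$ be the least integer such that $h=m^d$ satisfies
$$h\ge16\Delta,\qquad h^2\ge16q^2k\Delta.$$
Since $r\le k^q$, we have $m=O(k^{1/(2d)}r^{1/(2D)})$. Let $T$ be the set of vertices of degree greater than $qr/h$, so $|T|\le h$.

Call a $(q-1)$-set *heavy* if its degree exceeds $\Delta$. Call an edge *good* if it can be written as $U\cup\{a,b\}$, with $|U|=q-2$, so that neither $U\cup\{a\}$ nor $U\cup\{b\}$ is heavy and $\deg U\le h^2/8$. We claim:
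$$\text{At least } r/2 \text{ edges meet } T \text{ or are good.} \tag{9}$$

First count the edges that avoid $T$ and have at most one non-heavy $(q-1)$-subset. Such an edge has a vertex $a\notin T$ such that all its $(q-1)$-subsets containing $a$ are heavy. Let $H_a$ be the number of heavy sets containing $a$. Then $H_a\le q\deg(a)/\Delta$. Hence $\sum_aH_a\le q^2r/\Delta$, and $H_a\le q^2r/\Delta^2$ for $a\notin T$.

If $q=2$, the last bound is less than 1, and there is no such edge. If $q\ge3$, the Kruskal–Katona theorem bounds the number of these edges for a given $a$ by $H_a^{(q-1)/(q-2)}$. Their total number is then at most
$$\frac{q^2r}\Delta\Big(\frac{q^2r}{\Delta^2}\Big)^{1/(q-2)}\le q^4r\Big(\frac r{\Delta^q}\Big)^{1/(q-2)}\le\frac r4.$$

Every other edge that avoids $T$ and is not good has the form $U\cup\{a,b\}$, with $U\cup\{a\}$ not heavy and $\deg U>h^2/8$. There are at most $4q^2r/h^2$ such sets $U$. Each accounts for at most $k\Delta$ such edges. This gives at most $r/4$ edges in all, and proves (9).

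Now distribute the vertices independently and uniformly among $h$ buckets. A good edge $U\cup\{a,b\}$ is *isolated* if its vertices lie in distinct buckets and no other edge $U\cup\{a',b'\}$ has $a'$ in the bucket of $a$ and $b'$ in the bucket of $b$. It fails to be isolated with probability at most
$$\binom q2\frac1h+\frac{2\Delta}h+\frac{2\deg U}{h^2}\le\frac12.$$
By (9), we can fix the buckets so that at least $r/4$ edges meet $T$ or are isolated.

Consider the following linear system in $\sigma\in\mathbb R^{\binom{[k]}q}$:
$$\sigma_e=0\quad(e\cap T\ne\emptyset),\qquad\sum_{a\in B,\,b\in B'}\sigma_{U\cup\{a,b\}}=0. \tag{10}$$
Here $U$ ranges over the $(q-2)$-sets, and $B,B'$ over distinct buckets disjoint from $U$. On $\mathbb R^F$, the system forces $\sigma_e=0$ for every edge that meets $T$ or is isolated. So it has rank at least $r/4$ on $\mathbb R^F$. By semicontinuity of rank, the same holds on $\lambda\mathcal K^\circ$ for a sufficiently small $\theta$.

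Append the $2dm$ rows given by the two parts of Lemma 10 for these $\lambda$, buckets and $T$. If $S$ remains in $\mathcal K_q$, then $\lambda S^\circ$ satisfies (10). Since $X$ is clean, the new excess is at most $3r/4$. $\square$

**Corollary 13.** *Let $X$ be clean, with excess $r\ge1$. After appending $O(k^{1/(2d)}r^{1/(2D)})$ random sign rows, the expected excess is at most $7r/8$.*

*Proof.* Let $Z$ be a variable matrix with as many rows as in Lemma 12. Appending $Z$ imposes linear equations on $\mathcal K_q(X)$, with coefficients of degree at most $D$ in $Z$. By Lemma 12, some minor of order $\rho=\lceil r/4\rceil$ is a nonzero polynomial. Its degree is at most $D\rho$.

Generate $Z$ from sign rows as in (a), with $2^b\ge2D$. The corank of a square polynomial matrix at a point is at most the order of vanishing of its determinant there. By (b), our submatrix has expected corank at most $\rho/2$. So the excess drops by at least $\rho/2\ge r/8$ in expectation. $\square$

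### 4.3 Proof of Theorem 6

We may assume that $\alpha>0$ and $k=\lfloor\alpha\binom nd\rfloor$. Choose $\eta>0$ with $\alpha(1-\eta)^{-d}<1-\beta_{d,q}$. We reveal rows from an infinite sequence of independent random sign rows, starting with $n_0=\lfloor(1-\eta)n\rfloor$ of them.

We use the following result of Baldi and Vershynin [2], which rests on work of Abbe, Shpilka and Wigderson [1]. For fixed $d$ and $\alpha'<1$, the vectors $(x^I)_{|I|\le d}$ of at most $\alpha'\binom nd$ random points of $\{\pm1\}^n$ are linearly independent with high probability. Apply it after multiplying each $x_a$ by its last coordinate and dropping that coordinate. It shows that the first $n_0$ rows form an independent matrix with high probability. By Lemma 11, a further $O(\log n)$ rows make the matrix clean with high probability.

On this event, apply Corollary 13 repeatedly until the excess is zero. Let $r_j$ be the excess after $j$ rounds, and put $r_j=0$ outside the event. Proposition 8, applied to the first $n_0$ rows, gives $\mathbb Er_0=o(n^D)$. Corollary 13 gives $\mathbb Er_j\le(7/8)^j\,\mathbb Er_0$.

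We have $k^{1/(2d)}=O(\sqrt n)$. By Jensen's inequality, the expected number of rows used in all rounds together is
$$O(\sqrt n)\sum_{j\ge0}\big((7/8)^j\,\mathbb Er_0\big)^{1/(2D)}=o(n).$$
By Markov's inequality, the process ends within $\eta n/2$ further rows with high probability. So the first $n$ rows define a $(d,q)$-rigid family. $\square$

## 5 Concluding Remarks

**Generic points and tensor decomposition.****Corollary 14.** *Fix $d,q\ge2$ and $\alpha<1-\beta_{d,q}$. Let $n$ be large and $k\le\alpha\binom nd$. Then generic points $x_1,\dots,x_k\in\mathbb R^n$ are $(d,q)$-rigid. Consequently:*

(i) *The forms of degree $d$ that vanish at these points generate their ideal in every degree at least $qd$.*

(ii) *From a tensor $\sum\lambda_ax_a^{\otimes2d}$ with all $\lambda_a\ne0$, the points can be recovered up to scaling and order. This takes linear systems of size $n^{O(qd)}$ and one eigenvalue problem.*

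*Proof.* Rigidity is a Zariski-open condition, and Theorem 6 provides a rigid family. Part (i) is the dual form of Lemma 7.

For (ii), the square flattening of the tensor has range $W$. A linear system then yields $\mathcal L=\operatorname{span}(x_a^{\otimes qd})$. Contracting $(q-2)d$ factors gives the span of the matrices $w_aw_a^T$, where $w_a=x_a^{\otimes d}$. The $w_a$ are independent, so simultaneous diagonalization of two generic matrices in this span recovers them. $\square$

By (3), part (ii) covers every rank up to $(1-\varepsilon)\binom nd$ with $q$ depending only on $d$ and $\varepsilon$. For $q=2$, the dimension count in Proposition 2 also applies to real points, so the constant $1-\beta_{d,2}$ is optimal for rigidity. The case $d=q=2$ is the condition needed by FOOBI for real symmetric tensors [8]. Its threshold for generic components is therefore $(1+o(1))n^2/\sqrt6$.

**Open questions.** We have proved that the constant $1-\beta_{d,q}$ is optimal only for $q=2$. The polynomial (2) is the normalized limit of the degree-$D$ coefficient in Fröberg's series [11]. So the constant in Corollary 14(i) is the one predicted by the conjecture of Gesmundo, Kayser and Telen on chopped ideals [12]. For $s<t$, semidefiniteness may allow a larger constant in Theorem 5.

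Theorem 4 is asymptotic and assumes that $t$ is fixed. We do not know whether random cuts attain the bound (1) exactly, or what happens when $t$ grows with $n$. Finally, our results concern the matrix sets $\mathcal F_t(n)$. The corresponding question for their projections onto the edge space is not settled here.
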